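# Explaining First-Stage Decisions with Integer Scenario Weights: Error Rates, Exact Recovery and Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision returned by a stochastic program can be explained by a few scenarios under which it is still optimal. Such an explanation is easiest to read when each retained scenario stands for a whole number of the original ones, but the known guarantee on its size requires real probabilities. We determine the cost of integer weights for linear two-stage programs with relatively complete recourse and $N$ equally likely scenarios. Let $\rho$ be the number of first-stage directions that enter the recourse. With $k>\rho$ scenarios, the worst-case relative cost perturbation needed to make the decision optimal is $(\rho/N)2^{-k/\rho}$, up to a factor polynomial in $k/\rho$. When the decision is the unique optimum, $O(\rho\log(2\rho\kappa))$ scenarios recover it exactly, where $\kappa$ is a condition number. This bound has no other dependence on $N$, and its order is optimal for $\kappa\ge8$. For a unique optimum, adding this order of scenarios to the budget of a classical reduction also gives an explanation within twice its Wasserstein distance. No additive increase of the budget improves the factor two. The main tool is an approximate Carathéodory theorem for integer combinations of real vectors.

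**Keywords:** explainability, stochastic programming, scenario reduction, integer Carathéodory bounds

## 1 Introduction

The optimal decision of a Two-Stage Stochastic Program (TSSP) balances many scenarios, and a stakeholder can rarely inspect them all. Retrospective scenario reduction looks for a few scenarios that, once reweighted, lead to the same decision $\tilde x$. Belfer et al. (2026) prove that $\rho+1$ scenarios always suffice, where $\rho$ is at most the number of first-stage variables.

Their theorem allows arbitrary probabilities. The model that they recommend after their experiments, (XPL-Unit), does not. It starts from $N$ equally likely scenarios and only admits multiples of $1/N$, so that an explanation reads "this scenario stands for 40 of the 100, and that one for 17". No guarantee is known for this model.

Rounding a real explanation does not give one. It perturbs the optimality condition by a term of order $\rho/N$, whereas the decision often tolerates only perturbations of order $1/N$. Both quantities shrink at the same rate, so a larger sample does not help. This paper determines how many scenarios an explanation with integer weights needs, and how close it can stay to the initial distribution.

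### 1.1 Related Literature

Rathi et al. (2024) introduced retrospective scenario reduction, with one representative per cluster of a given partition. Belfer et al. (2026) define the models studied here. Brahmbhatt and Avraamidou (2026) group scenarios by the critical regions of the recourse problem. In learning theory, Hanneke et al. (2025) study small weighted samples that reproduce an empirical risk minimizer, with real weights. Classical scenario reduction minimizes a probability distance, and need not preserve the decision (Dupačová et al. 2003, Rujeerapaiboon et al. 2022).

Our question is related to sparse solutions of integer programs. A feasible system with $m$ equations and integer coefficients bounded by $\Delta$ has a nonnegative integer solution with $O(m\log(2m\Delta))$ nonzero entries (Eisenbrand and Shmonin 2006, Aliev et al. 2018). The subgradients of a TSSP need not be integer. Rounding them finely enough to apply these results introduces a term $\rho\log N$.

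The closest work is that of Kuhlmann et al. (2024), who approximate an element of a semigroup with $k$ generators. In dimension one, they obtain an error of order $2^{-k}$ for real data. In dimension $m$, their Theorem 6 gives the rate $2^{-k/m}$ for integer generators of a simplicial cone, with a factor that grows with the determinant of its basis. Our Proposition 3.2 holds for real generators and every cone, and involves no determinant. It measures the error against the diameter of the generators, whereas they measure it in the norm of the basis.

Several ingredients of our proofs come from these works. Applying the pigeonhole principle to subset sums is the method of Eisenbrand and Shmonin (2006). Working modulo a basis and adding the errors of successive exchanges follows Kuhlmann et al. (2024). Extracting two distant subsets from one class is the partial coloring method (Beck 1981, Spencer 1985).

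### 1.2 Contributions

All results concern linear TSSPs with relatively complete recourse and equally likely scenarios. Logarithms are in base two.

1. For $k>\rho$, we determine the worst-case error of an explanation with $k$ scenarios and integer weights, up to a factor polynomial in $k/\rho$.

2. We show that a unique optimum with condition number $\kappa$ is recovered exactly by $O(\rho\log(2\rho\kappa))$ scenarios, and that this order is optimal for $\kappa\ge8$. If at most $\rho$ recourse functions have a kink at $\tilde x$, the worst case is $(1+o(1))\rho\log(\rho\kappa)$ as $\rho\kappa\to\infty$ with $\kappa\ge8$. No bound in terms of $\rho$ alone exists.

3. We show that a unique optimum can be recovered within twice the Wasserstein distance of the best reduction to $k_0$ scenarios, using $k_0+O(\rho\log(2\rho\kappa))$ scenarios. Neither the factor two nor the order of the additive term can be improved.

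Section 2 states the problem. Sections 3 to 5 present the three contributions, and Section 6 discusses their limits. The proofs are in Appendix A.

## 2 Retrospective Scenario Reduction with Integer Weights

This section fixes the notation and introduces the condition number.

### 2.1 Two-Stage Stochastic Programs

Let $S$ be a set of $N$ scenarios, and let $X:=\{x\in\mathbb R^{n_1}:x\ge0,\ Ax=b\}$. For a probability vector $p$, the optimal first-stage decisions form the set

$$X^*(p):=\arg\min_{x\in X}\Big\{c^\top x+\sum_{s\in S}p^sQ^s(x)\Big\},$$

where $Q^s(x):=\min\{(f^s)^\top y:W^sy=h^s-T^sx,\ y\ge0\}$. Two assumptions hold throughout.

**Assumption 2.1 (Recourse).** Each $Q^s$ is finite on $X$, and each $W^s$ has full row rank.

**Assumption 2.2 (Initial problem).** The initial vector $\tilde p$ is uniform, and $\tilde x\in X^*(\tilde p)$.

Let $M$ be the matrix that stacks the $T^s$, and let $\rho:=\dim(M\ker A)$. If $\rho=0$, every $Q^s$ is constant on $X$. We therefore suppose that $\rho\ge1$.

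### 2.2 Problem Statement

A *weight vector* is a vector $u\in\mathbb N^S$ whose entries sum to $N$, where $0\in\mathbb N$. It *retains* the scenarios of its support, and it *recovers* $\tilde x$ if $\tilde x\in X^*(u/N)$. The initial problem has the weight vector $\mathbf 1$.

For a budget $k$, the admissible set $\mathcal P_{\rm unit}$ of Belfer et al. (2026) consists of the vectors $u/N$ that retain at most $k$ scenarios. Their model (XPL-Unit) minimizes

$$\alpha\|x-\tilde x\|_1+(1-\alpha)\,d_p(p,\tilde p)\qquad\text{over }p\in\mathcal P_{\rm unit},\ x\in X^*(p),\tag{2.1}$$

where $\alpha\in(0,1]$ and $d_p$ is a Wasserstein distance of order one. Their heuristic (H-Cost) computes

$$\eta_k:=\min\big\{\|\delta\|_1:\ \tilde x\text{ is optimal for some }p\in\mathcal P_{\rm unit}\text{ with first-stage costs }c+\delta\big\}.$$

Thus $\eta_k=0$ if and only if $k$ scenarios recover $\tilde x$.

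### 2.3 A Condition Number

Let $V^s$ be the set of extreme points of $\{\pi:(W^s)^\top\pi\le f^s\}$. The slopes of the Benders cuts that are tight at $\tilde x$ generate the polytope

$$K^s:=\operatorname{conv}\big\{-(T^s)^\top\pi:\ \pi\in V^s,\ (h^s-T^s\tilde x)^\top\pi=Q^s(\tilde x)\big\}.$$

Scenario $s$ is *kinked* if $K^s$ is not a single point. Let $G$ be the $\ell_1$-diameter of $\bigcup_sK^s$.

The *margin* $\sigma$ is the supremum of the numbers $\tau$ such that $\tilde x$ stays optimal in the initial problem under every cost perturbation with $\|\delta\|_1\le\tau/N$. Since the problem is polyhedral, $\sigma>0$ if and only if $X^*(\tilde p)=\{\tilde x\}$. In that case, the *condition number* is

$$\kappa:=\max\{1,\,G/\sigma\}.$$

The factor $1/N$ measures the margin in units of one scenario. This choice keeps $\kappa$ from growing with the sample size in the following example.

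**Example 2.3 (Newsvendor).** Let $x\ge0$, $c\in(0,1)$ and $Q^s(x)=\max\{h^s-x,0\}$, with distinct positive demands and $Nc\notin\mathbb Z$. The optimal decision is the $\lceil Nc\rceil$-th largest demand, and one scenario is kinked. We have $G=1$, and $\sigma$ is the distance from $Nc$ to $\mathbb Z$. For $c=1/2$ and every odd $N$, we obtain $\kappa=2$.

## 3 How Small Can the Error Be?

We first consider approximate explanations, which require no uniqueness assumption. Define

$$\varepsilon(\xi):=2^{12}\,\xi^5\,2^{-\xi}.$$

**Theorem 3.1.** *Let $k\ge\rho+1$ and $\xi:=k/\rho$. Then*

$$\eta_k\le\varepsilon(\xi)\,\frac{\rho G}{N}.$$

*Conversely, for all $\rho\ge1$, $k\ge\rho+1$ and $N\ge k+2\rho$, there is a TSSP in which only $h^s$ is random, $G>0$, and*

$$\eta_k\ge\frac{2^{-\xi}}{36\,\xi}\,\frac{\rho G}{N}.$$

Each further group of $\rho$ scenarios thus roughly halves the worst-case error. The upper bound rests on the next result. Given a partition $\mathcal C$ of $S$, the *excess* of $v\in\mathbb N^S$ is

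$$\operatorname{ex}(v):=\sum_{C\in\mathcal C}\max\{|\operatorname{supp}(v)\cap C|-1,\,0\}.$$

**Proposition 3.2 (Approximate integer Carathéodory theorem).** *Let $(g^s)_{s\in S}$ be points of a normed space of dimension at most $r\ge1$, at pairwise distances at most $G$. Let $u\in\mathbb N^S$ and $\xi\ge34$. There is $v\in\mathbb N^S$ with $\operatorname{supp}(v)\subseteq\operatorname{supp}(u)$ and*

$$\Big\|\sum_s(v^s-u^s)g^s\Big\|\le\varepsilon(\xi)\,rG,$$

*which can be chosen to satisfy either one of the following:*

*(a) $v$ and $u$ have the same sum, and $|\operatorname{supp}(v)|<r\xi+1$;*

*(b) for a given partition $\mathcal C$ and a given $\ell\in\mathbb R^S$, $v$ and $u$ have the same sum on each cluster, $\ell^\top v\le\ell^\top u$, and $\operatorname{ex}(v)<2r\xi$.*

The error does not depend on the size of $u$. Repeating an approximate exchange until a weight vanishes would multiply its error by that weight. The proof, in Appendix A.2, instead moves whole weights at once and corrects the result with a basis. The basis is chosen again at each step, with maximum volume *after scaling each vector by its weight*. This choice keeps the corrected weights nonnegative.

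## 4 How Many Scenarios Recover the Decision Exactly?

A positive margin can absorb the error of Theorem 3.1, provided that the reduction keeps the kinks that create this margin. Define

$$\bar k:=\rho\,\big(\log(\rho^6\kappa)+6\log\log(2\rho\kappa)+74\big).$$

**Theorem 4.1.** *Let $X^*(\tilde p)=\{\tilde x\}$. Some weight vector $u$ retains at most $\bar k$ scenarios and satisfies $X^*(u/N)=\{\tilde x\}$. If at most $\rho$ scenarios are kinked, $\bar k$ can be replaced by*

$$\rho\,\big(\log(\rho\kappa)+5\log\log(2\rho\kappa)+42\big).$$

The second case includes every nondegenerate basic solution of the extensive form (Appendix A.1). In both cases the reduced problem has no other optimal decision, so the explanation does not depend on how ties are broken.

**Theorem 4.2.** *Let $\rho\ge1$, $\kappa\ge8$ and $N\ge\rho\log(\rho\kappa)$. There is a TSSP in which only $h^s$ is random, with a unique optimum, one kinked scenario and condition number at most $\kappa$, such that every weight vector recovering $\tilde x$ retains at least*

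$$\underline k:=\rho\,\big(\log(\rho\kappa)-2\log\log(\rho\kappa)-5\big)$$

*scenarios. Moreover, for every $N$, there is a TSSP with $\rho=1$ and a unique optimum for which all $N$ scenarios must be retained.*

The worst case is therefore $\Theta(\rho\log(\rho\kappa))$ for $\kappa\ge8$. The leading terms of the two bounds agree when at most $\rho$ scenarios are kinked. They also agree, for any number of kinks, when $\rho$ is fixed and $\kappa\to\infty$. In the last instance of Theorem 4.2, two scenarios with real probabilities suffice.

These results also apply to the cluster model of Rathi et al. (2024), in which one scenario per cluster receives the size of that cluster as its weight.

**Corollary 4.3.** *If $X^*(\tilde p)=\{\tilde x\}$, the cluster model recovers $\tilde x$ on some partition with at most $\bar k$ clusters. In contrast, for every partition fixed in advance that has a cluster of size at least two, it fails on some TSSP with $\rho=1$ and $\kappa=5$.*

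## 5 Can an Explanation Also Be Faithful?

Objective (2.1) also asks the explanation to stay close to $\tilde p$. Let the transport cost of $d_p$ be any pseudometric on $S$. The best distance that classical scenario reduction attains with $k_0\ge1$ scenarios is

$$\omega(k_0):=\min\{d_p(p,\tilde p):|\operatorname{supp}(p)|\le k_0\}.$$

**Theorem 5.1.**

*(i) Some probability vector $p$ on at most $k_0+\rho$ scenarios satisfies $\tilde x\in X^*(p)$ and $d_p(p,\tilde p)\le2\omega(k_0)$.*

*(ii) If $X^*(\tilde p)=\{\tilde x\}$, some weight vector $u$ on at most $k_0+2\bar k$ scenarios satisfies $X^*(u/N)=\{\tilde x\}$ and $d_p(u/N,\tilde p)\le2\omega(k_0)$.*

Part (i) is an elementary count of basic variables, of the kind behind the Shapley–Folkman lemma (Starr 1969). We state it for comparison with part (ii). By the latter, the optimal value of (2.1) is at most $2(1-\alpha)\omega(k_0)$ as soon as $k\ge k_0+2\bar k$.

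The next result shows that part (ii) is tight in both respects. It holds for the cost used by Belfer et al. (2026), which is the Euclidean distance between standardized scenario data.

**Proposition 5.2.**

*(i) For all $\gamma<2$ and $k_1\in\mathbb N$, there are $k_0$ and a TSSP with $\rho=\kappa=1$ such that every probability vector $p$ on at most $k_0+k_1$ scenarios with $\tilde x\in X^*(p)$ satisfies $d_p(p,\tilde p)>\gamma\,\omega(k_0)$.*

*(ii) For all $\gamma,k_0,\rho\ge1$ and $\kappa\ge8$, there is a TSSP with condition number at most $\kappa$ in which every weight vector that recovers $\tilde x$ within distance $\gamma\,\omega(k_0)$ retains at least $k_0-1+\underline k$ scenarios.*

## 6 Discussion and Future Work

The three models of Belfer et al. (2026) now have distinct worst cases for a unique optimum. Real probabilities need at most $\rho+1$ scenarios. Integer weights need $\Theta(\rho\log(\rho\kappa))$ for $\kappa\ge8$. A partition chosen without looking at the data needs all $N$.

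Our constants are large, and the bounds do not cover the budgets $k\le\rho$ used in their experiments. Two questions also remain open. First, when more than $\rho$ scenarios are kinked, the bounds leave a gap between $\log(\rho\kappa)$ and $\log(\rho^6\kappa)$. Second, the pigeonhole argument gives no polynomial-time algorithm, and we do not know whether explanations of the same size can be computed efficiently.

## A Proofs

### A.1 Preliminaries

**Optimality conditions.** By linear programming duality, $Q^s$ agrees on $X$ with the finite convex function $x\mapsto\max_{\pi\in V^s}(h^s-T^sx)^\top\pi$. The subdifferential of this function at $\tilde x$ is $K^s$. Let $\mathcal N$ be the normal cone to $X$ at $\tilde x$. For a real vector $u\ge0$ of sum $N$, set

$$D(u):=Nc+\sum_su^sK^s+\mathcal N.$$

This is the subdifferential at $\tilde x$ of $N$ times the objective function, restricted to $X$. Hence $\tilde x$ is optimal for $u/N$ and the costs $c+\delta$ if and only if $-N\delta\in D(u)$.

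As in Belfer et al. (2026), we remove the component along $\operatorname{Im}A^\top$, under which $\mathcal N$ is invariant. From now on we work in $\mathbb R^{n_1}/\operatorname{Im}A^\top$, with the quotient of the $\ell_1$-norm. Let $F$ be the image of $\operatorname{Im}M^\top$ in this space, and let $\mathbb B$ be the unit ball of $F$. The space $F$ consists of the functionals $d\mapsto\pi^\top Md$ on $\ker A$, so $\dim F=\rho$. It contains every $K^s$. With the convex set $Z:=F\cap(Nc+\mathcal N)$, we obtain

$$D(u)\cap F=Z+\sum_su^sK^s,\qquad \tau\mathbb B\subseteq Z+\sum_sK^s\quad\text{for finite }\tau\in[0,\sigma].\tag{A.1}$$

**Uniqueness.** Suppose that $X^*(\tilde p)=\{\tilde x\}$. Then

$$\tau\mathbb B\subseteq D(u)\text{ for some }\tau>0\quad\Longrightarrow\quad X^*(u/N)=\{\tilde x\}.\tag{A.2}$$

Indeed, $\tilde x$ is optimal because $0\in D(u)$. If $x$ is also optimal, the subgradient inequality gives $g^\top(x-\tilde x)\le0$ for all $g\in\tau\mathbb B$. Hence $M(x-\tilde x)=0$, and $Q^s(x)=Q^s(\tilde x)$ for all $s$. It follows that $c^\top x=c^\top\tilde x$, so $x\in X^*(\tilde p)$.

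**Nondegenerate solutions.** Let $(\tilde x,\tilde y)$ be an optimal nondegenerate basic solution of the extensive form. Let $U^s$ be the span of the columns of $W^s$ used by $\tilde y^s$. Since the basis is nonsingular, $M\ker A+\prod_sU^s$ is the whole space of second-stage right-hand sides. Thus at most $\rho$ of the $U^s$ are proper subspaces. In every other scenario, complementary slackness determines the dual solution, so the scenario is not kinked.

**Bases of maximum volume.** Among a compact set of vectors, choose a basis of their span with the largest absolute determinant. By Cramer's rule, every vector of the set has its coordinates in $[-1,1]$. Applied to $\mathbb B$, this gives unit vectors $b_1,\dots,b_\rho$ such that

$$\mathbb B\subseteq\rho\operatorname{conv}\{\pm b_1,\dots,\pm b_\rho\}.\tag{A.3}$$

**Inverting $\varepsilon$.** For $t\ge1$, let $\Lambda(t):=\log t+5\log\log(2t)+40$. With $L=\log(2t)\ge1$, we have $\Lambda(t)=L+5\log L+39\le40L$. Since $40^5<2^{27}$,

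$$40\le\Lambda(t)\le40\log(2t),\qquad\varepsilon(\Lambda(t))\le\frac1{2t}.\tag{A.4}$$

### A.2 Proof of Proposition 3.2

We first construct one exchange.

**Lemma A.1.** *Let $a_1,\dots,a_n$ be vectors of norm at most $G$ in a space of dimension at most $r$. Let $t_1,\dots,t_n$ be positive integers with maximum $\bar t$, and suppose that $\xi:=n/r\ge34$. There is $z\in\mathbb Z^n$ such that*

*(i) $|z_i|\le t_i$ for all $i$, and $|\sum_iz_i|\le\bar t$;*

*(ii) $z_i=t_i$ for at least $r$ indices, and $z_i=-t_i$ for at least $r$ indices;*

*(iii) $\|\sum_iz_ia_i\|\le\varepsilon(\xi)\,rG/8$.*

*Proof.* Let $B$ index a basis of maximum volume among the vectors $t_ia_i$, and let $d:=|B|\le r$. Write $t_ia_i=\sum_{j\in B}\alpha_{ij}t_ja_j$. Any $d$ of the vectors $\alpha_i\in\mathbb R^B$ have a determinant of absolute value at most one. In particular, $|\alpha_{ij}|\le1$.

For $I\subseteq\{1,\dots,n\}\setminus B$, let $\alpha(I):=\sum_{i\in I}\alpha_i$. Define $y(I)\in\mathbb Z^n$ by

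$$y_i(I)=t_i\quad(i\in I),\qquad y_j(I)=-\lfloor t_j\alpha(I)_j\rfloor\quad(j\in B),$$

with all other entries zero. Then

$$\sum_iy_i(I)a_i=\sum_{j\in B}\theta_j(I)a_j,\tag{A.5}$$

where $\theta_j(I)\in[0,1)$ is the fractional part of $t_j\alpha(I)_j$.

Let $q:=\lfloor2^{\xi-8}\xi^{-5}\rfloor$. Since $\xi\ge34$, we have $q\ge1$, and therefore $q\ge2^{\xi-9}\xi^{-5}$. The *type* of $I$ consists of four items, with floors taken componentwise. We bound the number of values of each.

1. The vector $\lfloor q\theta(I)\rfloor$ takes at most $q^r$ values.

2. The vector $\lfloor\alpha(I)\rfloor$ takes at most $(2\mathrm e\xi)^r$ values. Indeed, distinct values give disjoint unit cubes $\lfloor\alpha(I)\rfloor+[0,1)^B$, all contained in the zonotope $\sum_{i\notin B}[0,\alpha_i]+[-1,1]^B$. The volume of a $d$-dimensional zonotope is the sum of the absolute determinants of all $d$-subsets of its generators (Shephard 1974). Here it is at most $2^d\binom nd\le2^r\binom nr\le(2\mathrm e\xi)^r$.

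3. The cardinality $|I|$ takes at most $n+1\le(2\xi)^r$ values.

4. The integer $\lfloor\sum_iy_i(I)/\bar t\rfloor$ takes at most $2(r+1)n+1\le(5\xi)^r$ values, because $|y_j(I)|\le nt_j$ for $j\in B$.

There are thus at most $(20\mathrm e\xi^3q)^r$ types. The number of sets whose symmetric difference with a given set has size at most $2r$ is at most $(\mathrm e\xi/2)^{2r}$. The product of these two bounds is

$$(5\mathrm e^3\xi^5q)^r<2^{(\xi-1)r}\le2^{n-d},$$

and the right-hand side is the number of sets $I$. Hence two sets $I$ and $J$ have the same type and satisfy $|I\triangle J|>2r$.

Set $z:=y(I)-y(J)$. For $i\notin B$, we have $z_i\in\{0,\pm t_i\}$. Item 2 gives $|z_j|<t_j$ for $j\in B$, and item 4 gives $|\sum_iz_i|<\bar t$. This proves (i). By item 3, both $I\setminus J$ and $J\setminus I$ have more than $r$ elements, which proves (ii). Finally, item 1 and (A.5) give $\|\sum_iz_ia_i\|\le rG/q\le2^9\xi^52^{-\xi}rG$, which is (iii). ∎

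*Proof of Proposition 3.2.* We start from $v=u$ and apply the lemma repeatedly. Note that $\varepsilon$ decreases on $[34,\infty)$.

For (a), suppose that $n:=|\operatorname{supp}(v)|-1\ge r\xi$. List the support as $s_0,\dots,s_n$, with $s_0$ of largest weight. Apply the lemma to $a_i=g^{s_i}-g^{s_0}$ and $t_i=v^{s_i}$. Add $z_i$ to $v^{s_i}$ for each $i\ge1$, and subtract $\sum_iz_i$ from $v^{s_0}$. The weights stay nonnegative and keep their sum, and the support loses at least $r$ elements. The error of this step is at most $\varepsilon(n/r)\,rG/8$.

For (b), suppose that $\operatorname{ex}(v)\ge2r\xi$. The support contains $n\ge\operatorname{ex}(v)/2$ disjoint pairs $(s_i,s_i')$, each within one cluster. Order each pair so that $v^{s_i}\le v^{s_i'}$. Apply the lemma to $a_i=g^{s_i}-g^{s_i'}$ and $t_i=v^{s_i}$, and move $z_i$ units from $s_i'$ to $s_i$. The conclusions of the lemma also hold for $-z$, so we can choose the sign for which $\ell^\top v$ does not increase. The cluster sums are unchanged, and the excess drops by at least $r$. The error of this step is at most $\varepsilon(\operatorname{ex}(v)/(2r))\,rG/8$.

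In both cases, the successive arguments of $\varepsilon$ are at least $\xi$ and decrease by at least $1/2$ per step. For $\zeta\ge34$, we have $\varepsilon(\zeta+\frac12)\le\frac45\varepsilon(\zeta)$. The total error is therefore at most $\frac58\varepsilon(\xi)\,rG$. ∎

### A.3 Instances for the Lower Bounds

**Prescribing the slopes.** Let $c\in\mathbb R^\rho$, and let $\Gamma^s\subset\mathbb R^\rho$, $s\in S$, be nonempty finite sets whose union $\Gamma$ spans $\mathbb R^\rho$. Take $x\in[0,2]^\rho$, let $\tilde x$ be the all-ones vector, and set

$$Q^s(x):=\min\{y:\ y\ge g^\top(x-\tilde x)-o^s_g\ \text{ for all }g\in\Gamma\},$$

where $o^s_g=0$ if $g\in\Gamma^s$, and $o^s_g=1$ otherwise.

After adding slack variables and splitting $y$, this is a TSSP with bounded $X$ that satisfies Assumption 2.1. Only $h^s$ is random, and $\dim(M\ker A)=\rho$. The dual extreme points are the unit vectors, one for each $g\in\Gamma$. The quotient space of Appendix A.1 is $(\mathbb R^\rho,\|\cdot\|_1)$, and in this space

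$$K^s=\operatorname{conv}\Gamma^s,\qquad D(u)=Nc+\sum_su^sK^s.$$

It thus suffices to specify $c$ and the sets $K^s$.

**A rigid equation.** Powers of two are a standard source of integer solutions with large support (see Eisenbrand and Shmonin 2006). For $m\ge1$, set

$$a_j:=2^m+2^j\quad(0\le j<m),\qquad\beta:=\sum_ja_j=(m+1)2^m-1.$$

The only solution $w\in\mathbb N^m$ of $\sum_jw_ja_j=\beta$ is the all-ones vector. Indeed, $\sum_jw_j\le m$ because $\beta<(m+1)2^m$. Moreover, $\sum_jw_j2^j\equiv-1\pmod{2^m}$, so the binary expansion of this number has at least $m$ ones. A sum of at most $m$ powers of two has this property only if it consists of $m$ distinct powers.

**The base instance.** Let $N\ge\rho m$. For $1\le i\le\rho$, *block* $i$ consists of the $m$ scenarios $(i,j)$, with $K^{(i,j)}=\{a_je_i\}$, where $e_i$ is the $i$-th unit vector. The other scenarios are *null*, with $K^s=\{0\}$. Every entry of $c$ equals $-\beta/N$.

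Then $G\le3\cdot2^m$ and $D(u)=\{R(u)\}$, where

$$R_i(u):=\sum_ju^{(i,j)}a_j-\beta.$$

In particular, $R(\mathbf 1)=0$. If block $i$ is not entirely retained, $R_i(u)$ is a nonzero integer. Hence, if $u$ retains at most $k$ scenarios that are not null,

$$\|R(u)\|_1\ge\rho-k/m.\tag{A.6}$$

### A.4 Proof of Theorem 3.1

*Proof.* By (A.1), there are $g^s\in K^s$ such that $-\sum_sg^s\in Z$. Every weight vector $u$ then satisfies $\sum_s(u^s-1)g^s\in D(u)$. It suffices to bound the norm of this vector by $\varepsilon(\xi)\rho G$.

If $\xi\ge34$, Proposition 3.2(a) gives this bound with at most $k$ scenarios. If $1<\xi<34$, Carathéodory's theorem gives real weights on at most $\rho+1$ scenarios, of sum $N$ and with zero error. Round down all these weights but one, and give the remainder to the last. This moves at most $\rho$ units, so the error is at most $\rho G$. Since $\varepsilon\ge1$ on $[1,34]$, the upper bound follows.

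For the converse, take the base instance with $m=\lceil\xi\rceil+1$. Then $\rho m\le k+2\rho\le N$. By (A.6), $N\eta_k\ge\rho-k/m\ge\rho/m$. We conclude with $m\le3\xi$ and $G\le3\cdot2^m\le12\cdot2^\xi$. ∎

### A.5 Proof of Theorem 4.1

The next lemma concentrates a margin on $\rho$ summands.

**Lemma A.2.** *Let $Y_1,\dots,Y_m\subseteq F$ be convex sets with $\tau\mathbb B\subseteq\sum_iY_i$, where $\tau>0$. There are a set $I$ of at most $\rho$ indices and points $y_i\in Y_i$ such that*

$$\frac{\tau}{\rho^2m}\,\mathbb B\subseteq\sum_{i\in I}Y_i+\sum_{i\notin I}y_i.$$

*Proof.* With the vectors of (A.3), write $\pm\tau b_l=\sum_iy_{il}^\pm$, where $y_{il}^\pm\in Y_i$. Set

$$y_i:=\frac1{2\rho}\sum_l(y_{il}^++y_{il}^-),\qquad d_{il}:=\frac1{2\rho}(y_{il}^+-y_{il}^-).$$

Then $\sum_iy_i=0$ and $\sum_id_{il}=\tau b_l/\rho$. By convexity, $y_i+\sum_l\theta_ld_{il}\in Y_i$ for all $\theta\in[-1,1]^\rho$.

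The vectors $d_{il}$ span $F$. Choose a basis of maximum volume among them, and let $I$ be the set of indices $i$ that it uses. Let $P$ be the set of combinations of this basis with coefficients in $[-1,1]$. Then $P\subseteq\sum_{i\in I}Y_i+\sum_{i\notin I}y_i$. Every $d_{il}$ lies in $P$, so $\pm\tau b_l/(\rho m)\in P$. Inclusion (A.3) concludes. ∎

We now prove a statement that covers both Theorem 4.1 and Theorem 5.1(ii).

**Lemma A.3.** *Let $X^*(\tilde p)=\{\tilde x\}$, let $\mathcal C$ be a partition of $S$ into at most $k_0$ clusters, and let $\ell\in\mathbb R^S$. There is a weight vector $u$ on at most $k_0+2\bar k$ scenarios such that*

$$X^*(u/N)=\{\tilde x\},\qquad\ell^\top u\le\ell^\top\mathbf 1,\qquad\sum_{s\in C}u^s=|C|\quad(C\in\mathcal C).$$

*If $k_0=1$ and $\ell=0$, then $\bar k$ scenarios suffice.*

*Proof.* The argument only uses $G$ as an upper bound on distances and $\sigma$ as a lower bound on the margin. We may thus suppose that $0<\sigma<\infty$ and $G=\kappa\sigma$. We first reduce the support while preserving a whole ball. We then concentrate that ball on $\rho$ scenarios, and reduce the other scenarios again.

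*Step 1.* Let $w_1,\dots,w_{2\rho}$ be the vectors $\pm\sigma b_l$. By (A.1), we can write $w_j=z_j+\sum_sg^s_j$, with $z_j\in Z$ and $g^s_j\in K^s$. Equip $F^{2\rho}$ with the maximum of the norms of the components. In this space of dimension $2\rho^2$, the points $(g^s_j)_j$ are at pairwise distances at most $G$.

Apply Proposition 3.2(b) to these points and to the vector $\mathbf 1$, with $\xi_1:=\Lambda(2\rho^3\kappa)$. We obtain a weight vector $v$ with $\operatorname{ex}(v)<4\rho^2\xi_1$. By (A.4), each point $w_j':=z_j+\sum_sv^sg^s_j$ lies within $\sigma/(2\rho)$ of $w_j$.

By (A.3), every linear functional of norm one on $F$ is at least $\sigma/\rho$ at some $w_j$. It is therefore at least $\sigma/(2\rho)$ at some $w'_j$. By separation,

$$\frac{\sigma}{2\rho}\,\mathbb B\subseteq\operatorname{conv}\{w_1',\dots,w_{2\rho}'\}\subseteq Z+\sum_sv^sK^s.$$

*Step 2.* Let $S_1$ be the set of retained scenarios that share their cluster with another retained scenario. Then $|S_1|\le2\operatorname{ex}(v)<8\rho^2\xi_1$. Apply Lemma A.2 to the set $Y_0:=Z+\sum_{s\notin S_1}v^sK^s$ and the sets $v^sK^s$, $s\in S_1$. There are at most $9\rho^2\xi_1$ of them.

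We obtain $I\subseteq S_1$ with $|I|\le\rho$, and points $g^s\in K^s$ for $s\in S_2:=S_1\setminus I$, such that

$$\tau\mathbb B\subseteq Y_0+\sum_{s\in I}v^sK^s+\sum_{s\in S_2}v^sg^s,\qquad\tau:=\frac{\sigma}{18\rho^5\xi_1}.$$

*Step 3.* Keep the weights outside $S_2$. On $S_2$, apply Proposition 3.2(b) to the points $g^s$, the weights $v$ and the partition induced by $\mathcal C$, with $r=\rho$ and $\xi_2:=\Lambda(18\rho^6\kappa\xi_1)$. Let $u$ be the resulting weight vector. By (A.4), the error is at most $\tau/2$. Hence $(\tau/2)\mathbb B\subseteq D(u)$, and (A.2) gives $X^*(u/N)=\{\tilde x\}$.

Steps 1 and 3 preserve the cluster sums and do not increase the cost $\ell$. The vector $u$ retains at most $k_0+\rho+2\rho\xi_2$ scenarios. If $k_0=1$ and $\ell=0$, we use part (a) in Step 3 instead, and retain at most $\rho+\rho\xi_2+1$ scenarios.

It remains to bound $\xi_2$. Let $L:=\log(2\rho\kappa)$. By (A.4), $\xi_1\le120L$. The number $t:=18\rho^6\kappa\xi_1$ thus satisfies $\log t\le\log(\rho^6\kappa)+\log L+12$ and $\log(2t)\le14L$. Hence $\xi_2\le\log(\rho^6\kappa)+6\log L+72$. This gives $\rho(\xi_2+2)\le\bar k$, and both counts follow. ∎

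*Proof of Theorem 4.1.* The first claim is the last case of Lemma A.3. For the second, suppose again that $G=\kappa\sigma$. Keep weight one on each kinked scenario, and apply Proposition 3.2(a) to the others, with $r=\rho$ and $\xi=\Lambda(\rho\kappa)$. Their sets $K^s$ are points, so $D(u)$ is a translate of $D(\mathbf 1)$ by a vector of $F$. By (A.4), this vector has norm at most $\sigma/2$. Thus (A.1) and (A.2) give $X^*(u/N)=\{\tilde x\}$, and at most $\rho(\Lambda(\rho\kappa)+2)$ scenarios are retained. ∎

### A.6 Proof of Theorem 4.2

*Proof.* Let $m\ge1$ and $\sigma:=2^{m+2}/\kappa\le2^{m-1}$. In the base instance, replace $K^{(1,0)}$ by the $\ell_1$-ball of center $a_0e_1$ and radius $\sigma$. Then $D(u)$ is the ball of center $R(u)$ and radius $\sigma u^{(1,0)}$. The optimum is therefore unique, with margin $\sigma$. Since $G\le3\cdot2^m+\sigma\le2^{m+2}$, the condition number is at most $\kappa$.

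Let $u$ recover $\tilde x$, so that $\|R(u)\|_1\le\sigma u^{(1,0)}$. The first coordinate gives $u^{(1,0)}a_0-\beta\le\sigma u^{(1,0)}$. Hence $u^{(1,0)}\le\beta/(a_0-\sigma)\le2(m+1)$. If $u$ retains $k$ scenarios that are not null, (A.6) now yields

$$\rho-\frac km\le\frac{(m+1)2^{m+3}}{\kappa}.\tag{A.7}$$

Set $t:=\rho\kappa$ and $m:=\max\{1,\lfloor\log t-2\log\log t-3\rfloor\}$, so that $\rho m\le N$. If $m=1$, then $\underline k\le0$ and there is nothing to prove. Otherwise, $m(m+1)\le(\log t)^2$ and $2^{m+3}\le t/(\log t)^2$. The right-hand side of (A.7) is then at most $\rho/m$, so $k\ge\rho(m-1)\ge\underline k$.

For the last claim, take $\rho=1$, $m=N$ and $\kappa>m(m+1)2^{m+3}$. Then (A.7) gives $k>N-1$. ∎

### A.7 Proof of Corollary 4.3

*Proof.* Let $u$ be given by Theorem 4.1. Group each retained scenario $s$ with $u^s-1$ discarded ones. This gives a partition on which $u$ is admissible for the cluster model.

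For the second claim, let $s$ belong to a cluster $C$ with $|C|\ge2$. Take $K^s=[3/4,5/4]$, make all other scenarios null, and set $c=-1/N$. Then $G=5/4$ and $\sigma=1/4$. Recovery requires $u^s\in[4/5,4/3]$, whereas the cluster model imposes $u^s\in\{0,|C|\}$. ∎

### A.8 Proof of Theorem 5.1

*Proof.* Take a vector that attains $\omega(k_0)$, and assign each scenario to a nearest point of its support, called its center. This defines at most $k_0$ clusters. Let $\ell^s$ be the distance from $s$ to its center. Any transport to this support moves the mass of $s$ by at least $\ell^s$, so $\ell^\top\mathbf 1\le N\omega(k_0)$.

Let $u\ge0$ have the same cluster sums as $\mathbf 1$ and satisfy $\ell^\top u\le\ell^\top\mathbf 1$. Routing the mass through the centers gives

$$d_p(u/N,\tilde p)\le(\ell^\top u+\ell^\top\mathbf 1)/N\le2\omega(k_0).$$

Part (ii) now follows from Lemma A.3.

For (i), choose $g^s\in K^s$ with $-\sum_sg^s\in Z$. Minimize $\ell^\top u$ over real $u\ge0$, subject to the cluster sums and to $\sum_su^sg^s=\sum_sg^s$. This linear program is bounded, has at most $k_0+\rho$ equations, and admits $\mathbf 1$ as a feasible point. A basic optimal solution has at most $k_0+\rho$ nonzero entries and satisfies $0\in D(u)$. ∎

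### A.9 Proof of Proposition 5.2

*Proof.* In both parts, we need groups of scenarios that are far apart. To obtain them, append to $h^s$ many copies of the indicator vector of the group of $s$, in constraints that only fix new variables of zero cost. This changes neither the sets $K^s$ nor the distances within a group. It makes the standardized distances between groups as large as desired.

(i) Let $n\ge3$ and $k_0\ge2n$. Take $k_0$ groups, each with $n-1$ null scenarios and one *special* scenario with $K^s=[1-1/n,\,1+1/n]$. Set $c=-1/n$. Then $\sigma=k_0/n\ge G$, so $\kappa=1$.

Scale the distances so that, within a group, the special scenario is at distance one from the null ones, which coincide. Place distinct groups at distance at least $2k_0$. Retaining one null scenario per group shows that $N\omega(k_0)\le k_0$.

Let $p$ be as in the statement, and let $J:=Nd_p(p,\tilde p)$. We measure mass in units of $1/N$. If $J>2k_0$, we are done. Otherwise, an optimal transport moves at most one unit between groups. Every group then retains a scenario, so at most $k_1$ groups retain more than one.

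Let $a$ be the number of groups that retain only their special scenario. Each of them contributes at least $n-1$ to $J$. Each group that retains only a null scenario contributes at least one. Thus

$$J\ge a(n-1)+(k_0-k_1-a).$$

The special scenarios carry at most $(a+k_1)n+1$ units. The condition $0\in D(Np)$ requires them to carry at least $k_0n/(n+1)$ units. Hence $a\ge k_0/(n+1)-k_1-1$, and

$$J\ge\frac{2n-1}{n+1}\,k_0-n(k_1+1).$$

Taking first $n$ and then $k_0$ large enough gives $J>\gamma k_0$.

(ii) Take the instance of Theorem 4.2 with at least $k_0-1$ null scenarios. Let $k_0-1$ of them each form a group on its own, and put all other scenarios in one further group. As the groups move apart, $\omega(k_0)$ stays bounded, while the cost of discarding an isolated scenario grows without bound. Eventually, every vector within distance $\gamma\,\omega(k_0)$ retains all isolated scenarios. By Appendix A.6, a weight vector that recovers $\tilde x$ also retains at least $\underline k$ scenarios that are not null. ∎
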